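\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\JC}{\mathrm{JC}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rD}{\mathrm{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Predicting Block-Coordinate Performance at Every Iteration Budget}
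\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter blocks can be updated simultaneously (Jacobi, JC), sequentially (Gauss--Seidel, GS), or by a mixture of the two.
Zhu et al.\ recently expressed the resulting loss gap after $K$ iterations through cross-block curvature. Their error is $\cO(K\eta^3)$, where $\eta$ is the learning rate, provided that $\eta K$ stays bounded.
We remove the restriction on $K$ for smooth, possibly nonconvex losses whose gradient flow converges to a Polyak--\L{}ojasiewicz minimizer.
A predictor computed from the JC run alone has error $\cO(K\eta^3e^{-c\eta K})$ for every $K$ and every time-varying update schedule.
If the slowest Hessian mode is simple, then for almost every such initialization it also gives the logarithm of the ratio of excess losses, with a sharp $\cO(K\eta^3)$ error.
We derive a formula for the long-run winner and show that, under a transversality condition, the predicted winner is correct at all but a bounded number of budgets.
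Finally, among step sizes $\eta\le1/L$, we determine exactly those for which GS is asymptotically at least as fast as JC on every positive definite Hessian with $N$ blocks and norm $L$.
The threshold is asymptotic to $16\pi^2/(9NL)$, and $\eta=1/L$ qualifies if and only if $N\le17$.
\end{abstract}

\section{Introduction}

Many learning problems come with a natural partition of their parameters: the layers of a network, the shared and personal parts of a federated model, or the two factors of a low-rank adapter.
A \emph{Jacobi} sweep evaluates all block gradients at one point and is ordinary gradient descent.
A \emph{Gauss--Seidel} sweep lets each block see the changes made before it.
Given a loss $\cL$, a starting point and a budget of $K$ sweeps, which of the two ends lower?

\citet{zhu2026} answer this question for short runs.
Their main theorem states that one sweep with delay pattern $\cS$ differs in loss from one JC sweep by $\eta^2\cC_\cS+\cO(\eta^3)$, where $\cC_\cS$ is a cross-block curvature.
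Their cumulative theorem extends this to $K$ sweeps with additive error $\cO(K\eta^3)$ when $\eta K\le T$.
Three difficulties remain.
First, the constant grows exponentially with $T$, so the result does not follow a run to convergence.
Second, both excess losses in a convergent run soon fall below any error of order $\eta^2$, after which such an error bound certifies no winner.
Third, the estimate uses derivatives along both trajectories, so both methods must be run before they can be compared.

Older results cover long runs under different restrictions.
Comparisons that hold at every iteration require sign conditions on the Hessian and special starting points \citep{saha2013}.
Comparisons of asymptotic rates use a sign or sparsity structure \citep{stein1948,young1971}.
Worst-case bounds need no such structure \citep{beck2013,sunhong2015}, but two upper bounds do not order two methods on a given instance.

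We give a signed comparison that holds from the first sweep to convergence.
It rests on the observation that the \emph{logarithm} of the excess loss depends on the update rule with derivatives that grow only linearly in time.
Our contributions are the following.
\begin{itemize}
\item We prove a loss comparison for all $K\ge1$ and all time-varying schedules, using only the JC trajectory (Theorem~\ref{thm:main}). Its additive error is $\cO(K\eta^3e^{-c\eta K})$, and its error in the log ratio of excess losses is $\cO(K\eta^3)$. For smoother losses, corrections of order $m$ replace $\eta^3$ by $\eta^{m+2}$.
\item We reduce the comparison to one curve that does not depend on $\eta$, and compute its slope at infinity (Theorem~\ref{thm:profile}). When the minimizers form a manifold, the slope contains a third-derivative term that can overturn the verdict of cross-curvature.
\item We find the exact step-size threshold, within $\eta\le1/L$, up to which GS is asymptotically at least as fast as JC at every nondegenerate minimum (Theorem~\ref{thm:threshold}). This result has no remainder term and does not depend on the condition number.
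\end{itemize}
Compared with \citet{zhu2026}, Theorem~\ref{thm:main} asks for one more derivative and for hypotheses on the limit of the gradient flow. Section~\ref{sec:examples} shows that its conclusions can fail without the latter.

\section{Related Work}

\paragraph{Coordinate descent methods.}
\citet{saha2013} prove that cyclic coordinate descent stays ahead of gradient descent at all times if $\theta\mapsto\theta-\nabla\cL(\theta)/L$ is isotone and the start is a super- or subsolution.
General complexity bounds are due to \citet{beck2013}.
For convex quadratics and step size $1/L$, \citet{sunhong2015} match the bound for gradient descent up to a factor $\cO(\log^2N)$.
Worst-case behavior is studied further by \citet{sunye2016} and \citet{kamri2025}, and \citet{peng2024} optimize the step sizes for a class of two-block least-squares problems.

\paragraph{Theory of iterative methods.}
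The theorem of \citet{stein1948} orders the two classical methods when the Jacobi matrix is nonnegative, and \citet{young1971} treats consistently ordered matrices.
\citet{buoni1979} study analogues for general matrices and small relaxation factors.
For positive definite matrices, \citet{oswald1994} and \citet{oswald2015} bound the rate of successive over-relaxation through the norm of triangular truncation and give examples of slow convergence.
Circulant Schur multipliers were used to study that norm by \citet{mathias1993}. We apply a multiplier of the same kind to the eigenvalue equation itself.

\paragraph{Discretization and applications in machine learning.}
Expanding a global discretization error through the variational equation is classical, as is its control on unbounded intervals under exponential stability \citep{stetter1973}.
\citet{rosca2021} derive modified flows for simultaneous and alternating updates in games.
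Our treatment of non-isolated minima relies on \citet{rebjock2024}.
Both update rules are used in federated learning \citep{pillutla2022}. \citet{zhulora2026} switch from one to the other during low-rank adaptation, which motivates time-varying schedules.

The closest work is \citet{zhu2026}. Delay patterns, the masked Hessian, and the propagation of cross-curvature along the JC run all come from that paper.
What we add is uniformity in $K$, control of the relative error, the long-run slope, and the exact threshold.

\section{Preliminaries}

\subsection{Block-Coordinate Optimization}

Let $\Omega\subseteq\RR^d$ be open, let $\cL:\Omega\to\RR$, and split $\theta=(\theta_1,\dots,\theta_N)$ into $N\ge2$ blocks.
We write $g=\nabla\cL$ and $H=\nabla^2\cL$, with blocks $g_i$ and $H_{ij}$.
Norms are Euclidean or spectral, $\rD$ denotes a Jacobian, and $[a]_+=\max\{a,0\}$.
All methods start at the same point $\theta^0$.
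The flow of $\dot x=-g(x)$ is denoted by $\varphi_t$, and $x(t)=\varphi_t(\theta^0)$.

\subsection{Delay Patterns and Schedules}

\begin{definition}[Delay pattern; \citealp{zhu2026}]
A \emph{pattern} is a set $\cS$ of pairs $(i,j)$ such that, in some ordering of the blocks, $j$ precedes $i$ for every $(i,j)\in\cS$.
Its sweep is $\theta\mapsto\theta-\eta\tilde g^{\cS}(\theta)$, where
\[
\tilde g^{\cS}_i(\theta)=g_i\bigl(\theta-\eta d^{(i)}\bigr),\qquad
d^{(i)}_j=\begin{cases}\tilde g_j^{\cS}(\theta),&(i,j)\in\cS,\\0,&\text{otherwise.}\end{cases}
\]
The matrix $M_\cS(\theta)$ keeps the blocks $H_{ij}(\theta)$ with $(i,j)\in\cS$ and is zero elsewhere. The \emph{cross-curvature} is $\cC_\cS=g^\top M_\cS g$.
\end{definition}

JC is the empty pattern and GS is $\{(i,j):i>j\}$.
A \emph{schedule} is a sequence of patterns $(\cS_k)_{k\ge0}$, one for each sweep. We denote its iterates by $\theta_\cS^k$.
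We need Lemma~1 of \citet{zhu2026} in a form whose remainder vanishes with the gradient.

\begin{lemma}[Gradient Approximation]\label{lem:grad}
Uniformly on compact subsets of $\Omega$, a $C^3$ loss satisfies
$\tilde g^\cS=g-\eta M_\cS g+\cO(\eta^2\|g\|)$.
\end{lemma}

See Appendix~\ref{app:fields} for the proof.

\section{The Main Theorem}

This section states and discusses the results. Their proofs occupy Appendices~\ref{app:aux}--\ref{app:threshold}.

\subsection{Main Result}

\begin{assumption}\label{ass}
We refer to the following conditions individually.
\begin{enumerate}
\item[\textbf{(A1)}] $\cL\in C^4(\Omega)$.
\item[\textbf{(A2)}] $g(\theta^0)\ne0$, and $x(t)$ converges as $t\to\infty$ to a local minimizer $\theta_*\in\Omega$. Near $\theta_*$, the excess loss $\cE=\cL-\cL(\theta_*)$ satisfies a Polyak--\L{}ojasiewicz inequality $\cE\le C_{\mathrm{PL}}\|g\|^2$.
\item[\textbf{(A3)}] The smallest positive eigenvalue $\lambda$ of $H_*=H(\theta_*)$ is simple, and $g(x(t))/\|g(x(t))\|$ converges to a unit eigenvector $v$ for $\lambda$.
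\end{enumerate}
\end{assumption}

No convexity is assumed along the path, and $\theta_*$ need not be isolated.
We use the following fact \citep[Theorem~2.16 and Corollary~2.17]{rebjock2024}.
If a $C^2$ function satisfies a Polyak--\L{}ojasiewicz inequality around a local minimizer $\theta_*$, then near $\theta_*$ the local minimizers of the same value form a $C^1$ submanifold, with tangent space $\ker H_*$ at $\theta_*$.
Since $\cE(x(t))>0$ for all $t$, it follows that $H_*\ne0$. Hence $\lambda$ is defined under (A1) and (A2) alone.
The alignment required in (A3) is the typical case.

\begin{proposition}[Generic Alignment]\label{prop:generic}
Under (A1), the set of $\theta^0$ for which (A2) holds and $\lambda$ is simple, but (A3) fails, has Lebesgue measure zero.
\end{proposition}

Let $g^k$, $H^k$ and $M^k_\cS$ be evaluated at the JC iterate $\theta^k_\JC$. For a budget $K$, define
\begin{equation}\label{eq:predictor}
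a^K=g^K,\qquad a^k=(I-\eta H^k)a^{k+1},\qquad
P_K=\eta^2\sum_{k=0}^{K-1}(a^{k+1})^\top M^k_{\cS_k}g^k .
\end{equation}
The quantities to be predicted are
\[
\Delta\cL^K=\cL(\theta^K_\cS)-\cL(\theta^K_\JC),\qquad
R_K=\log\frac{\cE(\theta^K_\cS)}{\cE(\theta^K_\JC)} .
\]
Each is negative exactly when the schedule beats JC.

\begin{theorem}[Main Theorem]\label{thm:main}
Assume (A1) and (A2), and fix $\mu\in(0,\lambda)$. There are $\eta_0,C>0$, depending only on $\cL$, $\theta^0$, the partition and $\mu$, such that the following hold for every $\eta\in(0,\eta_0]$, every schedule, and every $K\ge1$.
\begin{enumerate}
\item[(a)] The iterates stay in $\Omega$, and
\[
\boxed{\;\bigl|\Delta\cL^K-P_K\bigr|\le CK\eta^3e^{-2\mu\eta K}.\;}
\]
\item[(b)] If (A3) also holds, then both excess losses are positive, and
\[
\boxed{\;\Bigl|R_K-\frac{P_K}{\cE(\theta^K_\JC)}\Bigr|\le CK\eta^3.\;}
\]
\item[(c)] Let $\cL\in C^{m+3}$ with $m\ge1$, and allow $\eta_0,C$ to depend on $m$. Let $f_K(s)$ be the excess loss after $K$ sweeps that use $(1-s)g+s\tilde g^{\cS_k}$ in place of $\tilde g^{\cS_k}$. Then (a) and (b) hold with $\eta^{m+2}$ in place of $\eta^3$ for the respective predictors
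\[
\sum_{j=1}^m\frac{f_K^{(j)}(0)}{j!}\qquad\text{and}\qquad\sum_{j=1}^m\frac{(\log f_K)^{(j)}(0)}{j!}.
\]
\end{enumerate}
\end{theorem}

For $K=1$ we have $P_1=\eta^2\cC_{\cS_0}(\theta^0)+\cO(\eta^3)$, which gives the one-step comparison of \citet[Theorem~1]{zhu2026}.
For a fixed pattern and $\eta K\le T$, their cumulative estimate differs from $P_K$ by $\cO(K\eta^3)$, so part~(a) also recovers the comparison in their Theorem~3.
Beyond that range, the error in (a) is $\cO(\eta^2)$ uniformly in $K$ and tends to zero as $K\to\infty$.
Part~(b) remains informative however small the losses become: the predicted log ratio is typically of order $K\eta^2$, and the error is smaller by a factor $\eta$.

The sign of $P_K$ does not require knowledge of $\cL(\theta_*)$.
Moreover, the vectors $a^k$ do not depend on the schedule. One JC run and one backward pass therefore suffice to rank all schedules.

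\begin{corollary}[Schedule Selection]\label{cor:schedule}
Assume (A1)--(A3) and $\eta\le\eta_0$, and let $\mathcal F$ be a nonempty family of patterns. For each $k<K$, choose $\cS_k\in\mathcal F$ to minimize $(a^{k+1})^\top M^k_{\cS_k}g^k$.
The resulting excess loss after $K$ sweeps is at most $e^{2CK\eta^3}$ times the smallest one among all $|\mathcal F|^K$ schedules.
\end{corollary}

\subsection{Multi-Step Dynamics and the Long-Run Winner}

For a fixed pattern $\cS$, the dependence on $\eta$ and $K$ collapses to one curve. Along $x(t)$, define
\begin{equation}\label{eq:profile}
\dot\zeta=-H\zeta+M_\cS g,\qquad\zeta(0)=0,\qquad
\Psi_\cS(t)=\frac{g(x(t))^\top\zeta(t)}{\cE(x(t))}.
\end{equation}

\begin{theorem}[Comparison Profile]\label{thm:profile}
Under (A1)--(A3), uniformly over small $\eta$ and all $K\ge1$,
\[
R_K=\eta\,\Psi_\cS(\eta K)+\cO(K\eta^3).
\]
The limit $\zeta_\infty=\lim_{t\to\infty}\zeta(t)$ exists and lies in $\ker H_*$. As $t\to\infty$, we have $\Psi_\cS(t)=\sigma_\cS t+\cO(1)$, where
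\begin{equation}\label{eq:slope}
\sigma_\cS=\underbrace{2\lambda\,v^\top M_\cS(\theta_*)v}_{\text{cross-curvature of the slow mode}}
-\underbrace{2\,\nabla^3\cL(\theta_*)[v,v,\zeta_\infty]}_{\text{shift of the limit point}} .
\end{equation}
\end{theorem}

The second term arises because the two methods may converge to different minimizers, at which the slowest eigenvalues differ.

\begin{corollary}[Winner Identification]\label{cor:winner}
Assume (A1)--(A3) and $\sigma_\cS\ne0$. There are $T_0,C_1>0$ such that the following hold for all small $\eta$.
\begin{enumerate}
\item[(a)] $\Delta\cL^K$ has the sign of $\sigma_\cS$ for every $K\ge T_0/\eta$.
\item[(b)] Suppose also that $\cC_\cS(\theta^0)\ne0$ and that the positive zeros of $\Psi_\cS$ are simple. Then there are finitely many such zeros $t_i$. The numbers $\Delta\cL^K$, $P_K$ and $\Psi_\cS(\eta K)$ have the same sign for every $K\ge1$ with $|K-t_i/\eta|>C_1$ for all $i$.
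\end{enumerate}
\end{corollary}

In case (b), the number of mispredicted budgets over the whole infinite run is thus bounded independently of $\eta$.

If $H_*\succ0$, then $\zeta_\infty=0$, and symmetry of the Hessian gives
\[
\sigma_\GS=-\lambda\sum_{i=1}^N v_i^\top\bigl((H_*)_{ii}-\lambda I\bigr)v_i\le0 .
\]
Equality forces each nonzero block of $v$, padded with zeros, to be an eigenvector for $\lambda$. By simplicity, $v$ is then supported in one block.
Apart from that case, GS wins in the long run at a nondegenerate minimum when $\eta$ is small. We next determine how small it must be.

\subsection{The Exact Step-Size Threshold}

For a fixed matrix $H\succ0$, let $\varrho_\JC$ and $\varrho_\GS$ be the spectral radii of the iteration matrices $I-\eta H$ and $I-\eta(I+\eta M_\GS)^{-1}H$.
The following identity relates each GS eigenvalue to Rayleigh quotients of $H$.

\begin{lemma}[Root Identity]\label{lem:root}
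Let $\chi\in\CC\setminus\{0,1\}$ be an eigenvalue of the GS iteration matrix, with eigenvector $(u_1,\dots,u_N)$. For each $N$th root $\tau$ of $\chi$, let $h_\tau$ be the Rayleigh quotient of $H$ at $w(\tau)=(\tau^{-j}u_j)_{j=1}^N$. Then
\[
\frac{\eta}{N}\sum_{\tau^N=\chi}\frac{h_\tau}{1-\tau}=1 .
\]
\end{lemma}

Every $h_\tau$ lies between the extreme eigenvalues of $H$, so the comparison becomes a question about $N$ real numbers. Its answer involves the constants
\begin{equation}\label{eq:cN}
S_r=\sum_{l=1}^r\cot\frac{\pi l}{N},\qquad
c_N=\min_{1\le r<N}\frac{2Nr}{r^2+S_r^2}.
\end{equation}

\begin{theorem}[Sharp GS vs.\ JC Criterion]\label{thm:threshold}
Let $N\ge2$.
\begin{enumerate}
\item[(a)] If $H\succ0$ has $N$ blocks of any sizes and $\eta\|H\|\le\min\{1,c_N\}$, then $\varrho_\GS\le\varrho_\JC$. Equality holds if and only if the smallest eigenvalue of $H$ has an eigenvector supported in one block.
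\item[(b)] For every $\ell$ with $c_N<\ell<2$, there is a real $H\succ0$ with $N$ blocks of size two such that $\eta\|H\|=\ell$ and $\varrho_\GS>\varrho_\JC$.
\item[(c)] We have $c_N\ge1$ if and only if $N\le17$. As $N\to\infty$, $Nc_N\to16\pi^2/9$.
\end{enumerate}
\end{theorem}

In particular, at the standard step size $\eta=1/\|H\|$, GS is never asymptotically slower than gradient descent with at most $17$ blocks, and it can be slower with $18$.
The comparison carries over to nonlinear losses without assuming that $\lambda$ is simple.

\begin{corollary}[Eventual Winner at a Fixed Step Size]\label{cor:fixed}
Let $\cL\in C^2(\RR^d)$ satisfy $\|H(\theta)\|\le L$ everywhere, and let $\eta L<1$ and $\eta L\le c_N$.
Let $\theta_*$ be a local minimizer with $H_*\succ0$, and suppose that no eigenvector for its smallest eigenvalue is supported in one block.
For almost every $\theta^0$ from which both GS and JC converge to $\theta_*$,
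\[
\limsup_{K\to\infty}\Bigl(\frac{\cE(\theta^K_\GS)}{\cE(\theta^K_\JC)}\Bigr)^{1/K}\le\Bigl(\frac{\varrho_\GS}{\varrho_\JC}\Bigr)^2<1,
\]
where the spectral radii are those for $H_*$.
\end{corollary}

\section{Worked Examples}\label{sec:examples}

We use exactly solvable problems with scalar blocks to address three questions: whether the error bound is sharp, whether the hypotheses are needed, and what changes at non-isolated minima.
If $\cL=\frac12\theta^\top H\theta$ and $H\theta^0=\kappa\theta^0$ with $\kappa>0$, then for GS, Equation~\eqref{eq:predictor} gives
\[
\frac{P_K}{\cL(\theta_\JC^K)}=\frac{2K\eta^2\kappa}{1-\eta\kappa}\cdot\frac{(\theta^0)^\top M_\GS\theta^0}{\|\theta^0\|^2}.
\]
Put $H_\pm=\left(\begin{smallmatrix}2&\pm1\\\pm1&2\end{smallmatrix}\right)$.
For either sign, the GS eigenvalues solve $(\chi-1+2\eta)^2=\eta^2\chi$. The larger one is $\chi_1=1-\eta-\frac12\eta^2-\frac38\eta^3+\cO(\eta^4)$.
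The vector $(1,1)$ is not a GS eigenvector, so it has a nonzero component along the eigenvector for $\chi_1$.

\paragraph{Sharpness of the remainder.}
Take $H_-$ and $\theta^0=(1,1)$, so that (A1)--(A3) hold. Then
\[
\lim_{K\to\infty}\frac1K\Bigl(R_K-\frac{P_K}{\cE(\theta^K_\JC)}\Bigr)
=2\log\frac{\chi_1}{1-\eta}+\frac{\eta^2}{1-\eta}=-\tfrac34\eta^3+\cO(\eta^4).
\]
Hence the order $K\eta^3$ in Theorem~\ref{thm:main}(b) is attained.

\paragraph{Role of the hypotheses.}
For $\cL=\theta_1\theta_2$ and $\theta^0=(1,1)$, the flow converges to a saddle and $P_K\to0$.
The GS matrix $\left(\begin{smallmatrix}1&-\eta\\-\eta&1+\eta^2\end{smallmatrix}\right)$ has an expanding eigenvector with entries of opposite signs, and $\theta^0$ is not an eigenvector. So $\Delta\cL^K\to-\infty$, and part~(a) fails without (A2).

For $H_+$ and $\theta^0=(1,1)$, the eigenvalue $\lambda=1$ is simple but alignment fails. Here $R_K/K\to4\eta+\cO(\eta^2)$, while the predicted value is $\cO(\eta^2)$.
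For $H_-\oplus(1)$ and $\theta^0=(1,1,1)$, the gradient is an eigenvector for $\lambda=1$, but this eigenvalue is double. The prediction tends to $-\infty$, while the third coordinate alone forces $R_K\ge-\log3$.
Thus part~(b) needs both halves of (A3).

\paragraph{Non-isolated minima.}
For $\cL=\frac12(\theta_1+\theta_2)^2$, Equation~\eqref{eq:slope} gives $\sigma_\GS=2$. Indeed $R_K=2K\log\frac{(1-\eta)^2}{1-2\eta}$, so JC wins at every budget.

Now let $\cL=\frac12e^{\theta_2}\theta_1^2$ with $\theta_1^0\ne0$.
The flow conserves $\Gamma=\theta_2-\theta_1^2/4$ and converges to $(0,\Gamma)$, with $v=(\pm1,0)$. Thus $\sigma_\cS=-2e^{\Gamma}(\zeta_\infty)_2$.
Differentiating the identity $\nabla\Gamma^\top g=0$ shows that $\frac{d}{dt}(\nabla\Gamma^\top\zeta)=\nabla\Gamma^\top M_\cS g$, so $(\zeta_\infty)_2=\int_0^\infty\nabla\Gamma^\top M_\cS g\,dt$.
The integrand is $e^{2\theta_2}\theta_1^2$ for the order $1\to2$ and $-\frac14e^{2\theta_2}\theta_1^4$ for the order $2\to1$.
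Both orders have cross-curvature $\frac12e^{3\theta_2}\theta_1^4>0$, so the one-step criterion favors JC along the entire path.
Nevertheless, for small $\eta$, the first order eventually beats JC, while the second eventually loses to it.

\section{Conclusion and Future Work}

Cross-curvature, propagated along a single JC run, predicts the relative performance of block-gradient schedules at every budget.
The long-run winner is determined by the slowest Hessian mode and by the shift of the limit point. At nondegenerate minima, GS is asymptotically at least as fast as JC up to an explicit, sharp step size.

The constants in Theorem~\ref{thm:main} depend on the trajectory and can be large if it passes near a saddle.
Our results do not cover nonsmooth activations, losses whose infimum is not attained, or stochastic gradients, and we report no training experiments.
For $N\le17$, Theorem~\ref{thm:threshold} leaves open the steps with $1<\eta\|H\|<2$ and $\eta\|H\|\le c_N$.

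\appendix
\numberwithin{equation}{section}

\section{Auxiliary Bounds and Trajectory Dynamics}\label{app:aux}

In this appendix (A2) holds and $\cL\in C^{m+3}$ for some $m\ge1$. Condition (A1) is the case $m=1$.
Constants never depend on $\eta$, the iteration index, or the schedule.
Fix a compact neighborhood $\cK\subset\Omega$ of the compact set $\{x(t):t\ge0\}\cup\{\theta_*\}$.

\subsection{Consistent update fields}\label{app:fields}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
By definition,
\begin{equation}\label{eq:fresh}
\tilde g^\cS_i=g_i-\eta\int_0^1\rD g_i\bigl(\theta-s\eta d^{(i)}\bigr)\,d^{(i)}\,ds .
\end{equation}
Induction along the block ordering gives $\tilde g^\cS=\cO(\|g\|)$, and hence $\tilde g^\cS-g=\cO(\eta\|g\|)$.
In the integral, replace $\rD g_i$ by its value at $\theta$ and each $\tilde g^\cS_j$ by $g_j$. This changes the right side by $\cO(\eta^2\|g\|)$.
\end{proof}

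Call a vector field $U$, which may depend on $\eta$, \emph{consistent} if it vanishes wherever $g$ does and
\[
\|U\|_{C^{m+2}(\cK)}+\eta^{-1}\|U-g\|_{C^{m+1}(\cK)}\le C_0
\]
for all small $\eta$. We use three kinds of consistent field.
\begin{itemize}
\item Every $\tilde g^\cS$, including $g$, is consistent. The $C^{m+2}$ bound follows from the definition by induction along the ordering, and the second bound follows from \eqref{eq:fresh}. There are finitely many patterns, so one $C_0$ serves for all.
\item The field $U_{\mathrm{fl}}=\int_0^1g\circ\varphi_{s\eta}\,ds$ is consistent, because $g\circ\varphi_t-g=-\int_0^t(Hg)\circ\varphi_s\,ds$. It satisfies $\theta-\eta U_{\mathrm{fl}}(\theta)=\varphi_\eta(\theta)$.
\item If $U$ is consistent, so is $U-\eta Wg$, uniformly over constant matrices with $\|W\|\le1$.
\end{itemize}

\subsection{Sensitivity to the update rule}

\begin{lemma}[Uniform Sensitivity]\label{lem:sens}
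Let $U,U_0,U_1,\dots$ be consistent with a common constant $C_0$. For $\epsilon\in[0,\eta]$, put
\[
V_k(\theta,\epsilon)=U(\theta)+\frac\epsilon\eta\bigl(U_k(\theta)-U(\theta)\bigr),\qquad
\theta^{k+1}=\theta^k-\eta V_k(\theta^k,\epsilon),
\]
and write $\partial=d/d\epsilon$. Fix $\mu\in(0,\lambda)$. For small $\eta$ the iterates stay in $\cK$, and for all $K\ge1$, $\epsilon\in[0,\eta]$ and $1\le j\le m+1$,
\[
|\partial^j\cE(\theta^K)|\le C\eta Ke^{-2\mu\eta K}.
\]
Under (A3), we also have $\cE(\theta^K)>0$ and $|\partial^j\log\cE(\theta^K)|\le C\eta K$.
The constant $C$ and the bound on $\eta$ depend on the fields only through $C_0$.
\end{lemma}

\begin{proof}
All partial derivatives of $V_k$ in $(\theta,\epsilon)$ of order at most $m+2$ are uniformly bounded, and $\|V_k(\cdot,\epsilon)-g\|_{C^1(\cK)}=\cO(\eta)$.
We use the chain rule in the following form. If $f$ has bounded derivatives up to order $j$, and $\partial^iw$ is bounded for $1\le i<j$, then
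\begin{equation}\label{eq:chain}
\partial^j\bigl[f(w(\epsilon),\epsilon)\bigr]=\rD_wf\,\partial^jw+\cO(1).
\end{equation}
Below we choose, in this order, a tolerance $\delta$, a radius $r$, a time $T\ge1$, and the upper bound on $\eta$.

\emph{Step 1: bounded times.}
Let $k_0=\lceil T/\eta\rceil$. One step of the iteration differs from $\varphi_\eta$ by $\cO(\eta^2)$.
The discrete Gronwall inequality therefore gives $\theta^k=x(\eta k)+\cO(\eta)\in\cK$ for $k\le k_0$.
By induction on $j$ and \eqref{eq:chain},
\[
\|\partial^j\theta^{k+1}\|\le(1+C\eta)\|\partial^j\theta^k\|+C\eta,\qquad\partial^j\theta^0=0 .
\]
Hence $\partial^j\theta^k=\cO(\eta k)$ for $k\le k_0$.
Since $\cE(x(t))$ has a positive lower bound on $[0,T+1]$, the chain rule proves all claims for $K\le k_0$.

\emph{Step 2: factorization near the minimizers.}
Write $H_*=Q\Lambda Q^\top$, where $Q\in\RR^{d\times n}$ has orthonormal columns and $\Lambda\succ0$ is diagonal with first entry $\lambda$.
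Let $y(\theta)=Q^\top g(\theta)$, and let $p(\theta)$ be the orthogonal projection of $\theta-\theta_*$ onto $\ker H_*$.
The map $(p,y)$ has an invertible Jacobian at $\theta_*$, and so has a local inverse $\psi$ of class $C^{m+2}$.
The manifold $\{y=0\}$ contains the manifold of minimizers and has the same dimension $d-n$. The two therefore coincide near $\theta_*$.
Thus $\bar\theta=\psi(p(\theta),0)$ is a minimizer, and
\[
\theta-\bar\theta=Jy,\qquad J(\theta)=\int_0^1\rD_y\psi(p,sy)\,ds,\qquad J(\theta_*)=Q\Lambda^{-1}.
\]
Put $\theta_s=\bar\theta+s(\theta-\bar\theta)$ and define
\begin{gather*}
B_k=\Bigl(\int_0^1\rD_\theta V_k(\theta_s,\epsilon)\,ds\Bigr)J,\qquad
A_k=Q^\top\Bigl(\int_0^1H(\theta-s\eta V_k)\,ds\Bigr)B_k,\\
E=J^\top\Bigl(\int_0^1(1-s)H(\theta_s)\,ds\Bigr)J.
\end{gather*}
These matrices have uniformly bounded derivatives in $(\theta,\epsilon)$ up to order $m+1$.
Since $V_k$, $g$ and $\cE$ vanish at $\bar\theta$, Taylor's formula gives the exact relations
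\begin{equation}\label{eq:normal}
\theta^{k+1}=\theta^k-\eta B_ky^k,\qquad y^{k+1}=(I-\eta A_k)y^k,\qquad\cE(\theta^k)=(y^k)^\top Ey^k,
\end{equation}
where $y^k=y(\theta^k)$ and the matrices are evaluated at $(\theta^k,\epsilon)$.
Moreover, $A_k=\Lambda+\cO(\eta+\|\theta-\theta_*\|)$ and $E(\theta_*)=\frac12\Lambda^{-1}$.

\emph{Step 3: the iterates are trapped.}
Let $\mu'=(\lambda+\mu)/2$ and $0<\delta\le\lambda-\mu'$. Step~5 imposes one more upper bound on $\delta$, depending only on $\Lambda$.
Choose $r$ so that, for $\|\theta-\theta_*\|\le r$ and small $\eta$, Step~2 applies, $E$ is uniformly positive definite, and $\|A_k-\Lambda\|\le\delta$.
On this ball, $\|I-\eta A_k\|\le1-\eta\mu'$ and $\|B_k\|\le\bar B$ for a constant $\bar B$.
Choose $T$ so large that
\[
\|x(T)-\theta_*\|+\bar B\,\|y(x(T))\|/\mu'<r/2 .
\]
While the iterates from $k_0$ onward remain in the ball, \eqref{eq:normal} bounds their total displacement by $\bar B\|y^{k_0}\|/\mu'$.
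Since $\theta^{k_0}=x(T)+\cO(\eta)$, they never leave it. Hence $\|y^k\|\le Ce^{-\mu\eta k}$ for $k\ge k_0$.

\emph{Step 4: derivatives of the iterates.}
We prove by induction on $j\le m+1$ that
\begin{equation}\label{eq:derivs}
\alpha_k:=\|\partial^j\theta^k\|\le C,\qquad\beta_k:=\|\partial^jy^k\|\le Ce^{-\mu\eta k}\qquad(k\ge k_0).
\end{equation}
Differentiate the first two relations in \eqref{eq:normal} $j$ times by the Leibniz rule.
Consider a term in which the matrix is differentiated. Its matrix factor is $\cO(1+\alpha_k)$ by \eqref{eq:chain}. Its other factor is $\partial^iy^k$ with $0\le i<j$, which is $\cO(e^{-\mu\eta k})$. Therefore
\begin{align*}
\alpha_{k+1}&\le\alpha_k+\eta\bar B\beta_k+C\eta e^{-\mu\eta k}(1+\alpha_k),\\
\beta_{k+1}&\le(1-\eta\mu')\beta_k+C\eta e^{-\mu\eta k}(1+\alpha_k).
\end{align*}
The quantity $z_k=1+\alpha_k+\bar B\beta_k/\mu'$ thus satisfies $z_{k+1}\le(1+C\eta e^{-\mu\eta k})z_k$.
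Both $z_{k_0}$ and $\sum_k\eta e^{-\mu\eta k}$ are bounded, so $z_k$ is bounded.
It follows that $\beta_{k+1}\le(1-\eta\mu')\beta_k+C\eta e^{-\mu\eta k}$.
Because $1-\eta\mu\le e^{-\eta\mu}$, this recursion preserves the bound $\beta_k\le C'e^{-\mu\eta k}$ whenever $C'\ge C/(\mu'-\mu)$. This proves \eqref{eq:derivs}.

Differentiating the third relation in \eqref{eq:normal} now gives $\partial^j\cE(\theta^K)=\cO(e^{-2\mu\eta K})$. The first claim follows, since $\eta K\ge1$ for $K\ge k_0$.

\emph{Step 5: the direction of approach.}
Assume (A3). Write $\Lambda=\diag(\lambda,\Lambda')$ with $\Lambda'-\lambda I\succeq\gamma I$ and $\gamma>0$, and write $y=y_1\cdot(1,\xi)$ with $\xi\in\RR^{n-1}$. If $n=1$, the variable $\xi$ is absent and the estimates on it are not needed.
By (A3), we may choose $T$ so that $y_1\ne0$ and $\|\xi\|\le\frac12$ at $x(T)$.
Then $\|\xi^{k_0}\|\le1$, and by Step~1 the derivatives of $\xi^{k_0}$ and $\log|y_1^{k_0}|$ are bounded.

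Split the vector $A_k\cdot(1,\xi)$ into its first entry $b_k$ and the remainder $b_k'$. By \eqref{eq:normal},
\[
y_1^{k+1}=(1-\eta b_k)y_1^k,\qquad
\xi^{k+1}=G_k(\xi^k,\theta^k,\epsilon),\qquad G_k=\xi+\eta\,\frac{b_k\xi-b_k'}{1-\eta b_k}.
\]
The last fraction is a smooth function of $(\xi,A_k,\eta)$, and it equals $-(\Lambda'-\lambda I)\xi$ when $A_k=\Lambda$ and $\eta=0$.
On $\|\xi\|\le1$, it therefore differs from this linear map by $\cO(\delta+\eta)$, both in value and in $\xi$-derivative, with a constant depending only on $\Lambda$.
Take $\delta$ and $\eta$ so small that both differences are at most $\gamma/2$. Then
\[
\|G_k\|\le1-\eta\gamma/2,\qquad\|\rD_\xi G_k\|\le1-\eta\gamma/2\qquad\text{for }\|\xi\|\le1 .
\]
Consequently $\|\xi^k\|\le1$ and $y_1^k\ne0$ for all $k\ge k_0$.
Apply \eqref{eq:chain} to the fraction, with $w=(\xi^k,\theta^k)$. By \eqref{eq:derivs} and induction on $j$,
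\[
\|\partial^j\xi^{k+1}\|\le(1-\eta\gamma/2)\|\partial^j\xi^k\|+C\eta ,
\]
so $\partial^j\xi^k$ is bounded for $j\le m+1$. Finally,
\[
\log\cE(\theta^K)=2\log|y_1^{k_0}|+2\sum_{k=k_0}^{K-1}\log(1-\eta b_k)+\log\bigl[(1,\xi^K)^\top E(\theta^K)(1,\xi^K)\bigr].
\]
The first and last terms have bounded derivatives, and each summand has derivatives of size $\cO(\eta)$. The total is $\cO(1+\eta K)=\cO(\eta K)$.
\end{proof}

\subsection{The first variation}

Let $\theta^k$ now be the orbit at $\epsilon=0$. Let $\Phi_{K,k}$ be the Jacobian, at $\theta^k$, of $K-k$ steps of $\theta\mapsto\theta-\eta U(\theta)$. For a sequence of vectors $e=(e_k)$, define the linear functional
\[
F_K[e]=\eta\,g(\theta^K)^\top\sum_{k=0}^{K-1}\Phi_{K,k+1}e_k .
\]
Differentiating the recursion in Lemma~\ref{lem:sens} gives
\begin{equation}\label{eq:first}
\partial\cE(\theta^K)\big|_{\epsilon=0}=F_K[e]\qquad\text{for }e_k=\eta^{-1}(U-U_k)(\theta^k).
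\end{equation}

\begin{lemma}\label{lem:forcing}
If $\|e_k\|\le\|g(\theta^k)\|$ for all $k$, then $|F_K[e]|\le C\eta Ke^{-2\mu\eta K}$. Under (A3), also $|F_K[e]|\le C\eta K\,\cE(\theta^K)$.
\end{lemma}

\begin{proof}
Write $e_k=W_kg(\theta^k)$ with constant matrices $\|W_k\|\le1$. Apply Lemma~\ref{lem:sens} with $j=1$ and $U_k=U-\eta W_kg$, and use \eqref{eq:first}.
\end{proof}

\section{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:sens} with $U=g$ and $U_k=\tilde g^{\cS_k}$, and put $\epsilon=s\eta$. Then $s=0$ gives JC and $s=1$ gives the schedule. On $[0,1]$,
\[
|f_K^{(m+1)}|\le CK\eta^{m+2}e^{-2\mu\eta K},\qquad\text{and under (A3),}\qquad|(\log f_K)^{(m+1)}|\le CK\eta^{m+2}.
\]
Taylor's theorem proves (c).

For (a) and (b), take $m=1$. By \eqref{eq:first} and Lemma~\ref{lem:grad},
\[
f_K'(0)=\eta F_K[e],\qquad e_k=M^k_{\cS_k}g^k+\cO(\eta\|g^k\|).
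\]
Since $\Phi_{K,k+1}^\top g^K=a^{k+1}$, the leading part of $e_k$ contributes exactly $P_K$.
By Lemma~\ref{lem:forcing}, the rest contributes $\cO(K\eta^3e^{-2\mu\eta K})$, which proves (a).
Under (A3) it is also $\cO(K\eta^3f_K(0))$. Dividing by $f_K(0)=\cE(\theta_\JC^K)$ proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:schedule}]
The chosen schedule minimizes $P_K$, since it minimizes each summand in \eqref{eq:predictor}.
By Theorem~\ref{thm:main}(b), its value of $R_K$ exceeds that of any competitor by at most $2CK\eta^3$.
\end{proof}

\section{Proofs for the Long-Run Comparison}\label{app:flow}

\subsection{Asymptotics of the gradient flow}

\begin{lemma}\label{lem:flow}
Assume (A1) and (A2), and let $\mu\in(0,\lambda)$. For $\theta$ in a neighborhood of $\theta_*$ and all $t\ge0$,
\begin{equation}\label{eq:flowbounds}
\|g(\varphi_t(\theta))\|+\|H(\varphi_t(\theta))\,\rD\varphi_t(\theta)\|\le Ce^{-\mu t}.
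\end{equation}
If $\lambda$ is simple with unit eigenvector $v$, there are $c\in\RR$ and $\kappa\in(0,\lambda/4]$ such that
\begin{equation}\label{eq:flowasym}
g(x(t))=e^{-\lambda t}\bigl(\lambda c\,v+\cO(e^{-\kappa t})\bigr),\qquad c=\lim_{t\to\infty}e^{\lambda t}v^\top(x(t)-\theta_*).
\end{equation}
In this case, (A3) holds if and only if $c\ne0$.
\end{lemma}

\begin{proof}
Fix one small $\eta$ and take $V_k=U_{\mathrm{fl}}$.
Run Steps 2--4 of Lemma~\ref{lem:sens} from an initial point near $\theta_*$, with $k_0=0$ and $j=1$, and with $\partial$ now a derivative of the initial point in a unit direction.
The same recursions apply, and show that $y\circ\varphi_{k\eta}$ and its Jacobian are $\cO(e^{-\mu\eta k})$, while $\rD\varphi_{k\eta}$ is bounded.
As in Step~2, $g$ is a $C^1$ matrix function times $y$. This gives \eqref{eq:flowbounds} at $t=k\eta$.
For other $t$, write $\varphi_t=\varphi_{k\eta}\circ\varphi_s$ with $0\le s<\eta$ and shrink the neighborhood.

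Taking $\mu=3\lambda/4$, we see that $e(t)=x(t)-\theta_*=\int_t^\infty g(x(s))\,ds$ satisfies $\dot e=-H_*e+\cO(e^{-3\lambda t/2})$.
Solve this equation in an eigenbasis of $H_*$.
The kernel components tend to zero, so integration from infinity shows that they are $\cO(e^{-3\lambda t/2})$.
The $v$-component is $e^{-\lambda t}(c+\cO(e^{-\lambda t/2}))$.
By variation of constants, the other components are $\cO(e^{-(\lambda+\kappa)t})$ for small $\kappa>0$.
Since $g=H_*e+\cO(\|e\|^2)$, Equation~\eqref{eq:flowasym} follows.

If $c\ne0$, then \eqref{eq:flowasym} gives (A3).
Conversely, (A3) implies $\frac d{dt}\log\|g\|=-g^\top Hg/\|g\|^2\to-\lambda$, which rules out $c=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
This is a version of the classical fact that strong stable sets are thin. We give a direct argument that allows non-isolated minima.
Let $\theta_*$ be a limit as in (A2) with $\lambda$ simple, and take $\mu=3\lambda/4$.
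By \eqref{eq:flowbounds}, for $\theta$ near $\theta_*$ the function $e(t,\theta)=\int_t^\infty g(\varphi_s(\theta))\,ds$ is $C^1$ in $\theta$, and $\|e\|+\|\rD_\theta e\|\le Ce^{-\mu t}$.
Thus the limit point $\theta_\infty=\theta-e(0,\theta)$ is a $C^1$ function of $\theta$.

The Hessian has constant rank on the manifold of minimizers near $\theta_*$, because its kernel contains the tangent space and its rank is lower semicontinuous.
Hence the smallest positive eigenvalue $\lambda(\theta)$ of $H(\theta_\infty)$ is simple, and it and a unit eigenvector $v(\theta)$ are $C^1$.
Shrink the neighborhood so that $\lambda(\theta)<5\lambda/4$.
By variation of constants, the coefficient in \eqref{eq:flowasym} for the trajectory through $\theta$ is
\[
c(\theta)=v(\theta)^\top e(0,\theta)-\int_0^\infty e^{\lambda(\theta)t}\int_0^1(1-s)\,\nabla^3\cL(\theta_\infty+se)[v(\theta),e,e]\,ds\,dt,
\]
with $e=e(t,\theta)$ inside the integral.
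The inner integral and its $\theta$-derivative are $\cO(e^{-3\lambda t/2})$, and both vanish at $\theta=\theta_*$.
So $c$ is $C^1$, and
\[
\rD c(\theta_*)=v^\top\int_0^\infty H_*e^{-sH_*}\,ds=v^\top\ne0 .
\]
Thus $\{c=0\}$ is a hypersurface in an open neighborhood $\cU$ of $\theta_*$, and has measure zero there.

Countably many such neighborhoods cover all the limits under consideration.
If $\theta^0$ is exceptional, then $\varphi_n(\theta^0)$ lies in one of the corresponding hypersurfaces for some integer $n$.
Each $\varphi_n$ is a diffeomorphism from its domain onto its image, so the exceptional set has measure zero.
\end{proof}

\subsection{The profile and its slope}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Put $t_k=\eta k$. Apply Lemma~\ref{lem:sens} twice with $U=U_{\mathrm{fl}}$, once with $U_k=\tilde g^\cS$ and once with $U_k=g$.
In both cases the orbit at $\epsilon=0$ is $x(t_k)$.
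Expand $\log\cE(\theta^K)$ to first order in $\epsilon$, set $\epsilon=\eta$, and subtract. By \eqref{eq:first},
\[
R_K=\frac{\eta F_K[e]}{\cE(x(t_K))}+\cO(K\eta^3),\qquad e_k=\eta^{-1}(g-\tilde g^\cS)(x(t_k)).
\]
The solution of \eqref{eq:profile} is
\begin{equation}\label{eq:duhamel}
\zeta(t)=\int_0^t\rD\varphi_{t-s}(x(s))\,(M_\cS g)(x(s))\,ds .
\end{equation}
Hence $g(x(t_K))^\top\zeta(t_K)=F_K[\bar e]$, where
\[
\bar e_k=\eta^{-1}\int_{t_k}^{t_{k+1}}\rD\varphi_{t_{k+1}-s}(x(s))\,(M_\cS g)(x(s))\,ds .
\]
Both $e_k$ and $\bar e_k$ equal $(M_\cS g)(x(t_k))+\cO(\eta\|g(x(t_k))\|)$. For $e_k$ this is Lemma~\ref{lem:grad}, and for $\bar e_k$ it follows from $\dot g=-Hg$.
Lemma~\ref{lem:forcing}, applied to a multiple of $e-\bar e$, gives the first claim.

Let $h(t)=H(x(t))\zeta(t)$.
The trajectory enters the neighborhood of Lemma~\ref{lem:flow} in finite time and eventually stays there, so \eqref{eq:flowbounds} holds uniformly at all points $x(s)$.
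Then \eqref{eq:duhamel} gives $\|h(t)\|\le Cte^{-\mu t}$.
As $\mu<\lambda$ is arbitrary, $h=\cO(e^{-\mu t})$ for every such $\mu$.
From $\dot\zeta=-h+M_\cS g$ we obtain $\zeta=\zeta_\infty+\cO(e^{-\mu t})$, and $h\to0$ gives $H_*\zeta_\infty=0$.

Take $\kappa$ from \eqref{eq:flowasym}, put $b=\lambda c\ne0$, and choose $\mu\in(\lambda-\kappa,\lambda)$. Then $2\mu>\lambda+\kappa$ and $\mu>\kappa$. We have
\[
\dot h=-Hh+HM_\cS g-\nabla^3\cL[g,\zeta,\cdot\,],\qquad H(x(t))=H_*+\cO(e^{-\mu t}).
\]
Together with \eqref{eq:flowasym} and \eqref{eq:slope}, this gives
\[
\frac d{dt}\bigl(e^{\lambda t}v^\top h\bigr)=\tfrac12b\,\sigma_\cS+\cO(e^{-\kappa t}).
\]
Integrating, and using $\kappa+\mu>\lambda$, we get
\[
g^\top h=be^{-\lambda t}v^\top h+\cO\bigl(e^{-(\lambda+\kappa+\mu)t}\bigr)=e^{-2\lambda t}\bigl(\tfrac12b^2\sigma_\cS t+\cO(1)\bigr).
\]
Finally, $\frac d{dt}(g^\top\zeta)=-2g^\top h+g^\top M_\cS g$ and $\frac d{dt}\cE=-\|g\|^2$. Integrating both from $t$ to infinity yields
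\[
g^\top\zeta=\frac{b^2e^{-2\lambda t}}{2\lambda}\bigl(\sigma_\cS t+\cO(1)\bigr),\qquad
\cE=\frac{b^2e^{-2\lambda t}}{2\lambda}\bigl(1+\cO(e^{-\kappa t})\bigr).
\]
Their ratio is $\sigma_\cS t+\cO(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:winner}]
Put $\phi(t)=\Psi_\cS(t)/t$. By Theorems~\ref{thm:main} and~\ref{thm:profile}, both
\[
\frac{R_K}{K\eta^2}\qquad\text{and}\qquad\frac{P_K}{K\eta^2\,\cE(\theta_\JC^K)}
\]
equal $\phi(\eta K)+\cO(\eta)$, uniformly in $K$. Since $\phi(t)\to\sigma_\cS$, part (a) follows.

As $t\to0$, we have $\phi(t)\to\cC_\cS(\theta^0)/\cE(\theta^0)$.
Under the hypotheses of (b), the zeros of the $C^1$ function $\phi$ are therefore simple and lie in a compact subset of $(0,\infty)$.
So they are finite in number, and $|\phi(t)|\ge c'\min\{1,\min_i|t-t_i|\}$ for some $c'>0$.
For small $\eta$, this exceeds the $\cO(\eta)$ errors unless $|\eta K-t_i|\le C_1\eta$ for some $i$.
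\end{proof}

\section{Proofs for the Step-Size Threshold}\label{app:threshold}

In the first three subsections we replace $\eta H$ by $H$, so that $\eta=1$. We write $\omega=e^{2\pi\ii/N}$, and $\langle n\rangle\in\{0,\dots,N-1\}$ denotes the residue of $n$ modulo $N$.

\subsection{The root identity}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
A GS sweep maps $u$ to $\chi u$ exactly when
\[
(1-\chi)u_i=\chi\sum_{j<i}H_{ij}u_j+\sum_{j\ge i}H_{ij}u_j\qquad(1\le i\le N).
\]
Fix a root $\tau$ of $\chi$ and put $w=w(\tau)$. After division by $\tau^i$, these equations read
\begin{equation}\label{eq:circulant}
(1-\chi)w_i=\sum_{j=1}^N\tau^{\langle j-i\rangle}H_{ij}w_j .
\end{equation}
From $(1-\chi)/(1-\tau\omega^k)=\sum_{s=0}^{N-1}\tau^s\omega^{ks}$ and Fourier inversion, we obtain
\begin{equation}\label{eq:fourier}
\frac{\tau^{\langle n\rangle}}{1-\chi}=\frac1N\sum_{k=0}^{N-1}\frac{\omega^{-kn}}{1-\tau\omega^k}.
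\end{equation}
Multiply \eqref{eq:circulant} by $w_i^*/(1-\chi)$, sum over $i$, and insert \eqref{eq:fourier}. Since $w(\tau\omega^k)_j=\omega^{-kj}w_j$, the result is
\[
\|w\|^2=\frac1N\sum_{k=0}^{N-1}\frac{w(\tau\omega^k)^*H\,w(\tau\omega^k)}{1-\tau\omega^k}.
\]
All the vectors $w(\tau\omega^k)$ have norm $\|w\|\ne0$, which proves the identity.
\end{proof}

\subsection{Below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Let $\lambda$ and $\ell\le\min\{1,c_N\}$ be the smallest and largest eigenvalues of $H$. Then $\varrho_\JC=1-\lambda$.
If $\lambda=1$, then $H=I$ and the claim is immediate, so assume $\lambda<1$.
A GS sweep multiplies any $\lambda$-eigenvector supported in one block by $1-\lambda$.
It therefore suffices to show the following: if $\chi$ is a GS eigenvalue with $q:=|\chi|\ge1-\lambda$, then $q=1-\lambda$ and such an eigenvector exists.

A step $d$ in block $i$ lowers $u^*Hu$ by $d^*(2I-H_{ii})d\ge\|d\|^2$, and all steps of a sweep vanish only if $Hu=0$. Hence $q<1$.
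After complex conjugation if necessary, write $\chi=qe^{2\ii\delta}$ with $0\le\delta\le\pi/2$. Its roots are
\[
\tau_k=\rho\,e^{2\ii\vartheta_k},\qquad\rho=q^{1/N},\qquad\vartheta_k=\frac{\delta+\pi k}N,\qquad0\le k<N.
\]
Write $2/(1-\tau_k)=1+X_k+\ii Y_k$, where
\[
X_k=\frac{1-\rho^2}{|1-\tau_k|^2}>0,\qquad
Y_k=\frac{2\rho\sin2\vartheta_k}{|1-\tau_k|^2}=\frac{4\rho\sin\vartheta_k\cos\vartheta_k}{(1-\rho)^2+4\rho\sin^2\vartheta_k}.
\]
For $\vartheta_k\ne0$, the number $Y_k$ lies between $0$ and $\cot\vartheta_k$.

Put $\alpha_k=(h_{\tau_k}-1+q)/q$. Since $1-q\le\lambda\le h_{\tau_k}\le\ell\le1$, we have $0\le\alpha_k\le\ell$.
Lemma~\ref{lem:root} and \eqref{eq:fourier} with $n=0$ give
\begin{equation}\label{eq:secular}
\frac1{2N}\sum_k\alpha_k(1+X_k+\ii Y_k)=\frac1q\Bigl(1-\frac{1-q}{1-\chi}\Bigr)=\frac{1-e^{2\ii\delta}}{1-\chi}.
\end{equation}

Suppose first that $\delta=0$. The real part of \eqref{eq:secular} forces every $\alpha_k$ to vanish.
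Then $h_{\tau_k}=1-q=\lambda$, so every $w(\tau_k)$ is a $\lambda$-eigenvector of $H$.
The combination $N^{-1}\sum_k\omega^{kj}w(\tau_k)$ is the $j$th block of $w(\tau_0)$, padded with zeros.
It is nonzero for some $j$, and its real or imaginary part is the required eigenvector.

It remains to rule out $\delta>0$. Put $\nu=(1-q)/(1+q)$ and $t=\nu\cot\delta\ge0$.
Using $1/(1-e^{2\ii\delta})=\frac12(1+\ii\cot\delta)$, we find
\begin{equation}\label{eq:rhs}
\frac{1-\chi}{1-e^{2\ii\delta}}=q+\frac{1-q}{1-e^{2\ii\delta}}=\frac{1+\ii t}{1+\nu}.
\end{equation}
So the right side of \eqref{eq:secular} is $(1+\nu)/(1+\ii t)$. The hypothesis $\ell\le c_N$ says that
\begin{equation}\label{eq:hyp}
\frac\ell{2N}\Bigl(r+\frac{S_r^2}r\Bigr)\le1\qquad(1\le r<N).
\end{equation}

\emph{Case 1: $t\ge1$.}
Here $\delta<\pi/2$. Multiply \eqref{eq:secular} by $(1+\ii t)^2$ and take real parts:
\[
1+\nu=\frac1{2N}\sum_k\alpha_k\bigl[(1-t^2)(1+X_k)-2tY_k\bigr].
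\]
A bracket can be positive only if $Y_k<0$, which excludes $k=0$.
For $k=N-l$, a positive bracket is at most $1-t^2+2t\cot\frac{\pi l-\delta}N$.
Since the cotangent decreases on $(0,\pi)$, it follows that
\begin{equation}\label{eq:case1}
1+\nu\le\frac\ell{2N}\sum_{l=1}^{N-1}\Bigl[1-t^2+2t\cot\frac{\pi l}N\Bigr]_+
+\frac{\ell t}N\sum_{l=1}^{N-1}\Bigl(\cot\frac{\pi l-\delta}N-\cot\frac{\pi l}N\Bigr).
\end{equation}
The positive terms of the first sum, if there are any, are those with $l\le r$ for some $r$. They add up to $r(1-t^2)+2tS_r\le r+S_r^2/r$.
By \eqref{eq:hyp}, the first term on the right of \eqref{eq:case1} is at most $1$.

For the second sum, use $\sum_{l=0}^{N-1}\cot(z+\pi l/N)=N\cot Nz$ and $S_{N-1}=0$. The sum equals
\[
\cot\frac\delta N-N\cot\delta\le N\Bigl(\frac1\delta-\cot\delta\Bigr)<N\tan\delta,
\]
where the last inequality holds because $\tan\delta+\cot\delta=2/\sin2\delta>1/\delta$.
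So the second term on the right of \eqref{eq:case1} is less than $\ell t\tan\delta=\ell\nu\le\nu$. This is a contradiction.

\emph{Case 2: $0\le t<1$.}
Put $\beta_k=1+X_k-tY_k$. Multiplying \eqref{eq:secular} by $1+\ii t$ and taking real parts gives
\begin{equation}\label{eq:case2}
1+\nu=\frac1{2N}\sum_k\alpha_k\beta_k\le\frac\ell{2N}\sum_k\beta_k+\frac\ell{2N}\sum_k[-\beta_k]_+ .
\end{equation}
By \eqref{eq:fourier} and \eqref{eq:rhs},
\[
\frac1{2N}\sum_k\beta_k=\re\frac{1+\ii t}{1-\chi}=\re\frac{1+\nu}{1-e^{2\ii\delta}}=\frac{1+\nu}2 .
\]
Write $q=e^{-s}$. Then
\[
t=\tanh(s/2)\cot\delta\le\frac s{2\delta},\qquad
0\le\frac{Y_0}{X_0}=\frac{\sin(2\delta/N)}{\sinh(s/N)}\le\frac{2\delta}s .
\]
So $tY_0\le X_0$, and $\beta_0>0$.
If $k\ge1$ and $\beta_k<0$, then $Y_k>0$ and $-\beta_k\le\cot\vartheta_k-1\le\cot(\pi k/N)-1$.
Therefore $\sum_k[-\beta_k]_+\le\sum_{k=1}^{N-1}[\cot(\pi k/N)-1]_+$.
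The last sum is zero or equals $S_r-r$ for some $r$, and $S_r-r\le S_r^2/(4r)$.
By \eqref{eq:hyp}, the last term of \eqref{eq:case2} is at most $\frac14$.
Thus $1+\nu\le\frac{1+\nu}2+\frac14$, which is again a contradiction.
\end{proof}

\subsection{Sharpness and evaluation of the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Let $r$ attain the minimum in \eqref{eq:cN}. For small $\lambda>0$, put $h_k=\ell$ for $1\le k\le r$ and $h_k=\lambda$ for the other $k\in\{0,\dots,N-1\}$.
The Hermitian circulant matrix
\[
H_{ij}=\frac1N\sum_{k=0}^{N-1}h_k\,\omega^{k(j-i)}
\]
has eigenvalues $h_k$.
Identifying $\CC$ with $\RR^2$ turns it into a real symmetric matrix with $N$ blocks of size two, and changes neither spectral radius.
Since $0<\ell<2$, we have $\varrho_\JC=1-\lambda$ for small $\lambda$.

Take $w=(1,\dots,1)$ and $\tau$ near $1$. All $N$ equations \eqref{eq:circulant} then reduce to
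\[
(1-\tau^N)\bigl(1-Z(\tau,\lambda)\bigr)=\lambda,\qquad
Z(\tau,\lambda)=\frac{\ell-\lambda}N\sum_{k=1}^r\frac1{1-\tau\omega^k}.
\]
Here $Z_0:=Z(1,0)=\frac\ell{2N}(r+\ii S_r)$ has real part less than $1$.
The implicit function theorem thus gives a solution $\tau=1+\cO(\lambda)$. The corresponding GS eigenvalue $\chi=\tau^N$ satisfies
\[
|\chi|=1-\lambda\re\frac1{1-Z_0}+\cO(\lambda^2).
\]
Now $\re\frac1{1-Z_0}<1$ if and only if $|Z_0|^2>\re Z_0$. This is the inequality $\ell(r^2+S_r^2)>2Nr$, which holds because $\ell>c_N$.
Hence $|\chi|>1-\lambda$ for small $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(c)]
The inequality $c_N\ge1$ means that $S_r^2\le r(2N-r)$ for all $r$.
By the symmetry of the cotangent, $0\le S_r\le S_{\lfloor N/2\rfloor}$. For $N=17$, direct evaluation gives
\[
\begin{array}{c|cccccc}
r&1&2&3&4&5&6,\dots,16\\\hline
\text{upper bound on }S_r&5.36&7.94&9.55&10.65&11.41&12.3\\
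\text{upper bound on }S_r^2&28.8&63.1&91.3&113.5&130.2&151.3\\
r(34-r)&33&64&93&120&145&\ge168
\end{array}
\]
so $c_{17}>1$. For $N=18$, we have $S_2=\cot10^\circ+\cot20^\circ>8.4$. Thus $S_2^2>68=2(36-2)$, and $c_{18}<1$.

Suppose that $c_N<1$. Part~(b) gives a matrix with $\|H\|=1$ and $\varrho_\GS>\varrho_\JC$.
Appending a decoupled identity block changes neither spectral radius, so part~(a) forces $c_{N+1}<1$.
Together with the two values above, this proves the first claim.

For the limit, write
\[
\frac2{Nc_N}=\max_{1\le r<N}\Bigl(\frac r{N^2}+\frac{S_r^2}{N^2r}\Bigr),\qquad s_r=\sum_{l=1}^r\frac1l .
\]
We have $r/N^2\le1/N$ and $0\le S_r/N\le s_r/\pi$, and $S_r/N\to s_r/\pi$ for fixed $r$. So the maximum tends to $\pi^{-2}\sup_rs_r^2/r$.
For $r=1,2,3,4$, the values of $s_r^2/r$ are $1$, $\frac98$, $\frac{121}{108}$ and $\frac{625}{576}$.
For $r\ge4$ we have $s_r>2$, so $(s_{r+1}/s_r)^2\le\bigl(1+\frac1{2(r+1)}\bigr)^2\le1+\frac1r$, and the sequence does not increase.
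The supremum is therefore $\frac98$, which gives $Nc_N\to16\pi^2/9$.
\end{proof}

\subsection{Nonlinear losses}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Theorem~\ref{thm:threshold}(a) gives $\varrho_\GS<\varrho_\JC$.
The GS sweep is $C^1$, and its Jacobian at $\theta_*$ is the GS iteration matrix of $H_*$.
Using norms in which this matrix has norm arbitrarily close to $\varrho_\GS$, we get $\limsup\|\theta^K_\GS-\theta_*\|^{1/K}\le\varrho_\GS$.
Near $\theta_*$, the excess loss is comparable to $\|\theta-\theta_*\|^2$.
It thus remains to prove that $\liminf\|\theta^K_\JC-\theta_*\|^{1/K}\ge\varrho_\JC$ outside a null set. We use the standard invariant-cone argument.

Split vectors as $e=(e',e'')$, along the lowest eigenspace of $H_*$ and its orthogonal complement, and use the norm $\max\{\|e'\|,\|e''\|\}$.
Let $\varrho'<\varrho_\JC$ be the norm of $I-\eta H_*$ on the complement, and fix $0<2\varepsilon<\varrho_\JC-\varrho'$.
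On a small ball $\cU$ around $\theta_*$, the JC map differs from its linearization by an $\varepsilon$-Lipschitz map.
Let $e_k$ be the difference of two orbits that stay in $\cU$. If $e_k$ lies in the cone $\|e'\|\ge\|e''\|$, then
\[
\|e'_{k+1}\|\ge(\varrho_\JC-\varepsilon)\|e_k'\|\ge(\varrho'+\varepsilon)\|e'_k\|\ge\|e''_{k+1}\|,
\]
so the difference remains in the cone. If it never enters the cone, then $e_k=\cO((\varrho'+\varepsilon)^k)$.

Let $\mathcal Z$ be the Borel set consisting of $\theta_*$ and of the points whose orbit stays in $\cU$ with $\theta^k-\theta_*$ never in the cone.
The orbits of two points of $\mathcal Z$ differ by $\cO((\varrho'+\varepsilon)^k)$. By the displayed inequality, two distinct points of $\mathcal Z$ cannot have the same second component.
Fubini's theorem shows that $\mathcal Z$ is null.
Since $\eta L<1$, the JC map is a local diffeomorphism, so all iterated preimages of $\mathcal Z$ are null as well.

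For an orbit that converges to $\theta_*$ and avoids $\mathcal Z$, the difference $\theta^k-\theta_*$ is nonzero and eventually stays in the cone.
The displayed lower bound then applies with $\varepsilon\to0$ as $k\to\infty$. This proves the claim.
\end{proof}

\end{document}
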